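\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pe}{\Pr[e_{\textnormal{CL}}]}

\begin{document}

\title{DGL Test-Based Classification on Large Alphabets:\\ A Sharp $4/3$-Power Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the classifier that runs the robust test of Devroye, Gy\"orfi and Lugosi (DGL) on the empirical distributions of $M$ training sequences of length $N$. For sources that are $\epsilon$ apart in total variation, its known error bounds require an alphabet of size $O(\epsilon^2N)$. We show that the largest alphabet it tolerates has size $(\kappa_M+o(1))\epsilon^{4/3}N$ as $\epsilon\to0$. The constant is explicit: $\kappa_2\approx4.05$, and $\kappa_M\approx3.34$ for every $M\ge3$. Below this threshold we prove a non-asymptotic bound whose exponent is, up to a constant factor, the best that any classifier can achieve, although the nominal distributions may be much farther from the sources than the sources are from each other. Above the threshold there are sources for which the true hypothesis is rejected with probability tending to one, however long the test sequence is. For sources without rare symbols, the critical alphabet size has order $\epsilon N$ instead.
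\end{abstract}

\section{Introduction}

In statistical classification, a test sequence of length $n$ has to be attributed to one of $M$ unknown sources, each represented by a training sequence of length $N$. For a fixed alphabet, Gutman \cite{Gutman} found an asymptotically optimal test, and Zhou et al.\ \cite{Zhou} analyzed it to second order.

The picture changes when the alphabet size $k$ is large. Kelly et al.\ \cite{Kelly} showed that the generalized likelihood ratio test can be inconsistent when $k$ grows linearly in $n=N$, while an $\ell_2$ test handles homogeneous sources on sub-quadratic alphabets. Huang and Meyn \cite{Huang} allowed $n\ne N$. Gerber and Polyanskiy \cite{GP} determined the role of the separation $\epsilon$ between the sources, and Kumar et al.\ \cite{KPS} treated unequal training lengths. Gerber, Han and Polyanskiy \cite{GHP} obtained the optimal dependence on the error probability for $M=2$. They showed that Scheff\'e-type tests are optimal or nearly so when the separating set is learned on one part of the training data and evaluated on another.

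Af\c{s}er \cite{Afser} proposed a more direct method for any $M$: use the empirical distributions of the training sequences as the nominal distributions of the DGL test \cite{Devroye}. This rule has no parameters and does not split the data. Its analysis in \cite{Afser}, like the discussion of the plug-in Scheff\'e test in \cite{GP}, assumes that each source is first estimated to accuracy $O(\epsilon)$. The resulting bounds are informative only for $k=O(\epsilon^2N)$, yet the simulations in \cite{Afser} suggest that the rule works on larger alphabets. We ask where it really stops working, and how well it performs up to that point.

Our contributions are the following. We locate the breakdown point at $k\approx\kappa_M\epsilon^{4/3}N$ and compute $\kappa_M$. A third hypothesis lowers this constant, and further hypotheses do not. Below the threshold the error exponent has the minimax order found in \cite{GHP}, so there neither data splitting nor accurate estimation is needed. Above it, the worst-case error probability tends to one. In particular, the super-linear alphabet growth discussed in \cite{Afser} is possible in the worst case only if $N$ grows at least as fast as $k$. The main difference from \cite{GHP} is that the DGL sets are evaluated on the data that defined them. Near the threshold this creates a bias much larger than the signal, and we have to determine how much of it cancels between hypotheses. That a heavily biased plug-in statistic can give an optimal test was observed for uniformity testing in \cite{DGPP}.

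Section \ref{sec:pre} describes the problem and the test. Section \ref{sec:main} derives the error bound, its converse, and their counterparts for homogeneous sources. Section \ref{sec:end} contains closing remarks, and the Appendix contains the proofs of the propositions.

\section{Preliminaries}\label{sec:pre}

\subsection{Multiple Classification Problem}
The sources $P_1,\dots,P_M$ are distributions on an alphabet $\mathcal X$ of size $k$. They are \emph{$\epsilon$-separated} if
\[
V(P_i,P_j)=\tfrac12\sum_{a\in\mathcal X}|P_i(a)-P_j(a)|\ge\epsilon\qquad\text{for all }i\ne j .
\]
Let $T_i$ be the empirical distribution of $N$ i.i.d.\ draws from $P_i$. Under hypothesis $\mathcal H_i$, the test sequence consists of $n$ i.i.d.\ draws from $P_i$, with empirical distribution $\mu_n$. All sequences are independent. We write
\[
\nu=\min\{n,N\},\qquad \lambda=k/N .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line.

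\subsection{DGL Test}
For $l<l'$, let $A_{l,l'}=\{a:T_l(a)\ge T_{l'}(a)\}$, and let $A_{l',l}$ be its complement. Put $Z_j(A)=T_j(A)-\mu_n(A)$. The classifier of \cite{Devroye,Afser} accepts a hypothesis $\mathcal H_j$ that minimizes
\begin{align}
D_j=\max_{l<l'}|Z_j(A_{l,l'})|=\max_{l\ne l'}Z_j(A_{l,l'}).
\end{align}
Our results hold for any choice among minimizers. We denote by $\Pe$ the largest of the $M$ conditional error probabilities, each taken over both the training and the test sequences.

\subsection{Poisson Pairs}
Let $X,Y$ be independent Poisson variables with means $x,y\ge0$, and put $d=x-y$, $s=x+y$. We use the following functions of $(x,y)$:
\begin{align*}
p&=\Pr[X=Y], & q&=\E[X\ind\{X=Y\}],\\
g&=\Pr[X>Y]-\Pr[X<Y], & m&=\tfrac12\E|X-Y| .
\end{align*}
The identity $\E[Xf(X)]=x\,\E f(X+1)$ gives $q=x\Pr[Y=X+1]=y\Pr[X=Y+1]$ and
\begin{align}
\E[(X-x)\ind\{X>Y\}]=xp,\qquad \E[(X-x)\ind\{X\ge Y\}]=q. \label{eq:bias}
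\end{align}
Multiplying $X-Y=d+(X-x)-(Y-y)$ by its sign and using \eqref{eq:bias}, we get
\begin{align}
m=\tfrac12dg+\tfrac12sp+q. \label{eq:m}
\end{align}
The quantities in \eqref{eq:bias} are the biases that one symbol contributes when a DGL set is evaluated on the data that defined it. We bound them by
\[
b(x,y)=\max\{xp,q\},\qquad U(x)=\sup_{w\ge0}b(x,w).
\]

\section{The Alphabet Threshold of DGL Test-Based Classification}\label{sec:main}

The threshold is expressed through
\begin{align}
h=\max_{x\ge0}\,x\left(2e^{-x}-\tfrac12\right),\qquad
\rho=\begin{cases}1,&M=2,\\ 3/4,&M\ge3,\end{cases}\qquad
\kappa_M=3\left(\frac{\rho^2}{\pi h^2}\right)^{1/3}. \label{eq:kappa}
\end{align}
The maximum $h\approx0.3598$ is attained at $x_*\approx0.5616$. Thus $\kappa_2\approx4.05$, and $\kappa_M\approx3.34$ for $M\ge3$.

\subsection{Performance Below the Threshold}\label{sec:below}

We first reduce the analysis to Poisson expectations for single symbols.

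\begin{proposition}\label{prop:conc}
Fix a set $\mathcal J$ of at most three sources. Let $\mathbf N_a=(NT_v(a))_{v\in\mathcal J}$, and let $\mathbf X_a$ have independent Poisson entries with means $x_{v,a}=NP_v(a)$. Suppose that the functions $f_a$ satisfy
\[
|f_a(\mathbf j)-c_a|\le\sigma_a+\sum_{v\in\mathcal J}|j_v-x_{v,a}|
\]
for some numbers $c_a$ and $\sigma_a\ge0$ with $\sum_a\sigma_a^2\le N$. Then, for $0\le u\le1$,
\begin{align}
\Pr\Big[\Big|\sum_af_a(\mathbf N_a)-\sum_a\E f_a(\mathbf X_a)\Big|>Nu\Big]\le Ce^{-cNu^2}.
\end{align}
\end{proposition}

We say that a statistic $Z$ has \emph{center} $\bar Z$ if $\Pr[|Z-\bar Z|>u]\le Ce^{-c\nu u^2}$ for $0\le u\le1$. Assume $\mathcal H_i$, fix $j\ne i$, and put $x_a=NP_i(a)$, $y_a=NP_j(a)$. By Proposition \ref{prop:conc} with $c_a=|x_a-y_a|/2$, the distance $V(T_i,T_j)$ has center $N^{-1}\sum_am(x_a,y_a)$.

Hoeffding's inequality, applied conditionally on the training data, shows that $\mu_n(A_{l,l'})-P_i(A_{l,l'})$ has center $0$. Proposition \ref{prop:conc} applies to $T_i(A_{l,l'})-P_i(A_{l,l'})$ with $c_a=\sigma_a=0$. Hence the center of $Z_i(A_{l,l'})$ is $N^{-1}$ times a sum over the symbols. Each summand has the form \eqref{eq:bias} if $l=i$, is the negative of such a term if $l'=i$, and is zero otherwise. Every such center is therefore at most $N^{-1}\sum_aU(x_a)$. For $\{l,l'\}=\{i,j\}$ it is at most $N^{-1}\sum_ab(x_a,y_a)$. For the rival hypothesis we have
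\begin{align}
D_j\ge Z_j(A_{j,i})=V(T_i,T_j)-Z_i(A_{i,j}).
\end{align}
Accordingly, we define the margin of a symbol and the total margin by
\begin{align}
\xi(x,y)=\begin{cases}m-2b,&M=2,\\ m-b-U(x),&M\ge3,\end{cases}
\qquad
\Gamma=\min_{i\ne j}\frac1N\sum_a\xi\big(NP_i(a),NP_j(a)\big).
\end{align}
Note that $\Gamma\le1$, because $m\le s/2$. If $\Gamma>0$ and all the $Z_i(A_{l,l'})$ and $V(T_i,T_j)$ lie within $\Gamma/4$ of their centers, then $D_j-D_i\ge\Gamma/4$ for every $j\ne i$. The union bound gives
\begin{align}
\Pe\le CM^2e^{-c\nu\Gamma^2}\qquad\text{whenever }\Gamma>0. \label{eq:master}
\end{align}

The next two propositions bound the harm that any symbol can do and the gain from a frequent one.

\begin{proposition}\label{prop:floor}
For all $x,y\ge0$, $\;\xi(x,y)\ge m(x,y)-2U(x)\ge-h$.
\end{proposition}

\begin{proposition}\label{prop:signal}
Let $\psi=d^2/(\sqrt s+2|d|+3)$. For all $x,y\ge0$,
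\begin{align}
\xi(x,y)\ge\frac{\rho\,\psi}{\sqrt{2\pi}}-C\,\frac{1+|d|}{\sqrt{1+s}}. \label{eq:signal}
\end{align}
\end{proposition}

Fix $\zeta\in(0,1/2)$. If $K\ge1$, $s\ge K^2$ and $|d|\ge K$, then $|d|/\sqrt s\le6\psi/K$. If $|d|<K$, the last term of \eqref{eq:signal} is $O(K/\sqrt s)$. Taking $K$ large, we obtain numbers $C_\zeta$ and $L\ge3$, depending only on $\zeta$, such that $C_\zeta/\sqrt L\le\zeta$ and
\begin{align}
\xi\ge(1-\zeta)\frac{\rho\,\psi}{\sqrt{2\pi}}-\frac{C_\zeta}{\sqrt s}\qquad\text{for }s\ge L. \label{eq:heavy}
\end{align}

Let the sources be $\epsilon$-separated, and suppose that $\lambda\le2\zeta\epsilon/L$. Take a pair $(i,j)$ that attains $\Gamma$. Call $a$ \emph{heavy} if $s_a=x_a+y_a\ge L$, and let $\theta k$ be the number of heavy symbols. Over the heavy symbols,
\[
\sum|d_a|\ge2\epsilon N-Lk\ge2(1-\zeta)\epsilon N,\qquad \sum\sqrt{s_a}\le\sqrt{2N\theta k}.
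\]
We also have $3k\le\epsilon N$. The function $S\mapsto S^2/(A+2S)$ is increasing for $A,S>0$, so the Cauchy--Schwarz inequality yields
\begin{align}
\frac1N\sum_{a\text{ heavy}}\psi_a\ge\frac{4(1-\zeta)^2\epsilon^2}{\sqrt{2\theta\lambda}+5\epsilon}
\ge\frac{2\sqrt2\,(1-\zeta)^2\epsilon^2}{\sqrt{\theta\lambda}+4\epsilon}. \label{eq:cs}
\end{align}
We use \eqref{eq:heavy} for the heavy symbols and Proposition \ref{prop:floor} for the others:
\begin{align}
\Gamma\ge(1-\zeta)^3\frac{2\rho}{\sqrt\pi}\cdot\frac{\epsilon^2}{\sqrt{\theta\lambda}+4\epsilon}-\lambda\big(h(1-\theta)+\zeta\big).
\end{align}
Here a gain of order $\epsilon^2/\sqrt\lambda$ competes with a loss of order $\lambda$, which is the origin of the power $4/3$. Since $(1-\theta)\sqrt\theta\le2/(3\sqrt3)$ and $h+\zeta\le1$, definition \eqref{eq:kappa} gives
\begin{align}
(\sqrt{\theta\lambda}+4\epsilon)\,\Gamma\ge\frac{2\rho}{\sqrt\pi}\Big[(1-\zeta)^3\epsilon^2-(\lambda/\kappa_M)^{3/2}\Big]-\zeta\lambda^{3/2}-4\epsilon\lambda. \label{eq:final}
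\end{align}

Suppose that $\lambda\le(1-\eta)\kappa_M\epsilon^{4/3}$. As $2\rho/\sqrt\pi>0.84$, the right side of \eqref{eq:final} is at least $\epsilon^2(0.84\eta-C\zeta-C\epsilon^{1/3})$. Choose $\zeta$ to be a small multiple of $\eta$. Then, for all $\epsilon$ below a level that depends only on $\eta$, the condition $\lambda\le2\zeta\epsilon/L$ holds and the right side is at least $\eta\epsilon^2/2$. For arbitrary $\epsilon\le1$, take $\zeta=1/10$ and $\lambda\le c_0\epsilon^{4/3}$ with $c_0$ small. The condition again holds, and the right side is at least $\epsilon^2/2$. Inserting these bounds in \eqref{eq:master} proves our first theorem.

\begin{theorem}\label{thm:below}
For each $\eta\in(0,1)$ there is $\epsilon_0(\eta)>0$ with the following property. If $\epsilon\le\epsilon_0(\eta)$ and $k\le(1-\eta)\kappa_M\epsilon^{4/3}N$, then all $\epsilon$-separated sources satisfy
\begin{align}
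\Pe\le CM^2\exp\left(-c\,\eta^2\min\{n,N\}\,\frac{\epsilon^4}{\epsilon^2+k/N}\right). \label{eq:bound}
\end{align}
Moreover, there is an absolute $c_0>0$ such that \eqref{eq:bound} holds with $\eta=1$ for every $\epsilon\in(0,1]$ and $k\le c_0\epsilon^{4/3}N$.
\end{theorem}

The exponent in \eqref{eq:bound} has the optimal order. By \cite[Table 1]{GHP}, for small $\epsilon$ and $\delta$, any binary classifier with error at most $\delta$ on all $\epsilon$-separated pairs needs $\nu\ge c\ln(1/\delta)/\epsilon^2$ and $N\nu\ge ck\ln(1/\delta)/\epsilon^4$. Together these say that
\begin{align}
\ln(1/\delta)\le C\nu\,\frac{\epsilon^4}{\epsilon^2+k/N}. \label{eq:minimax}
\end{align}
The same limit applies to $M$ hypotheses when $k\ge2M$, since $M-2$ of the sources can be point masses on symbols of their own. Note also that the empirical distribution of a uniform source with $k\asymp\epsilon^{4/3}N$ is at distance of order $\epsilon^{2/3}\gg\epsilon$ from that source.

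\subsection{Failure Above the Threshold}

We now construct sources for which the preceding inequalities are asymptotically tight. Fix $\eta\in(0,1)$, and assume that $N\epsilon^{8/3}\ge1$. Let $\ell$ be the largest even integer not exceeding $(1+\eta)\kappa_M\epsilon^{4/3}N/3$, and let $\gamma=2\ell x_*/N$. For small $\epsilon$, the following table defines three distributions. Each sign is used on half of the frequent symbols.
\[
\begin{array}{c|cccc}
 &2\ell\text{ rare symbols}&\ell\text{ frequent symbols}&a_0&a_1\\ \hline
P&x_*/N&(1-\epsilon-\gamma)/\ell&\epsilon&0\\
Q&0&(1-\epsilon\pm2\epsilon)/\ell&\epsilon&0\\
R&0&(1-\epsilon-\gamma)/\ell&0&\epsilon+\gamma
\end{array}
\]
For $M=2$ take $(P_1,P_2)=(Q,P)$. For $M\ge3$ take $(P_1,P_2,P_3)=(Q,R,P)$, and let $P_4,\dots,P_M$ be point masses on distinct new symbols. These sources are $\epsilon$-separated and use at most $3\ell+M$ symbols. Let $i$ be the index of $P$. The source $R$ agrees with $P$ on the frequent symbols, which inflates the score $D_i$ of the true hypothesis.

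\begin{proposition}\label{prop:centers}
Let $x=N(1-\epsilon-\gamma)/\ell$, $B=\frac12\sqrt{x/\pi}$, $b_*=x_*e^{-x_*}$ and $W=2h\rho^{-1}(1+\eta)^{-3/2}$. Under $\mathcal H_i$, the statistics below have the following centers, in units of $\ell/N$:
\[
\begin{array}{lll}
\text{all }M: & Z_i(A_{i,1}) & B+2b_*-W/4+o(1),\\
 & Z_1(A_{1,i}) & B+2b_*+3W/4-2h+o(1),\\[2pt]
M\ge3: & Z_3(A_{3,2}) & B+2b_*+o(1),\\
 & Z_1(A_{1,2}) & B+3W/4-x_*+o(1),\\
 & Z_1(A_{2,3}) & O(1).
\end{array}
\]
The error terms refer to $\epsilon\to0$ and are uniform in $M$ and in $N\ge\epsilon^{-8/3}$.
\end{proposition}

For $l<l'$ with $l'\ge4$, the set $A_{l,l'}$ omits only the atom of $P_{l'}$, so $Z_1(A_{l,l'})=0$. Moreover, $B\to\infty$ and $2b_*-2h=x_*-2b_*\ge-x_*$. Among the statistics that form $D_1$, the one whose center is largest in absolute value is therefore $Z_1(A_{1,i})$, up to $o(1)$.

We bound $D_i$ from below by the first line of the proposition if $M=2$, and by the third if $M\ge3$. In both cases the centers differ by
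\[
\frac\ell N\big(2h-\rho W+o(1)\big),\qquad\text{where}\quad 2h-\rho W=2h\big(1-(1+\eta)^{-3/2}\big)\ge h\eta .
\]
Hence, for small $\epsilon$, we have $D_1<D_i$ unless one of at most five statistics deviates from its center by more than $c\eta\epsilon^{4/3}$. This proves the next theorem. Its bound is trivial if $N\epsilon^{8/3}<1$, and distinct point masses then serve as the sources.

\begin{theorem}\label{thm:above}
For each $\eta\in(0,1)$ there is $\epsilon_0(\eta)>0$ with the following property. If $\epsilon\le\epsilon_0(\eta)$ and $k\ge(1+\eta)\kappa_M\epsilon^{4/3}N+M$, then there are $\epsilon$-separated sources such that, for every $n$,
\begin{align}
\Pe\ge1-C\exp\big(-c\,\eta^2\min\{n,N\}\,\epsilon^{8/3}\big).
\end{align}
\end{theorem}

Theorems \ref{thm:below} and \ref{thm:above} combine into a zero-one law.

\begin{corollary}\label{cor:sharp}
Fix $M$, and let $\epsilon\to0$, $\nu\epsilon^{8/3}\to\infty$ and $k/(\epsilon^{4/3}N)\to\tau\in(0,\infty)$. The supremum of $\Pe$ over $\epsilon$-separated sources tends to $0$ if $\tau<\kappa_M$, and to $1$ if $\tau>\kappa_M$.
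\end{corollary}

The assumption $\nu\epsilon^{8/3}\to\infty$ costs nothing, since by \eqref{eq:minimax} no classifier is uniformly consistent on such alphabets without it.

For large $\epsilon$ a simpler example suffices. Let $k\ge3N+M$, let $P_2$ be uniform on $3N$ symbols, and let the other sources be point masses on distinct further symbols. Under $\mathcal H_2$ we have $D_1=\mu_n(A_{2,1})$ and $D_2\ge1-\mu_n(A_{2,1})$, while $P_2(A_{2,1})\le1/3$. Hoeffding's inequality gives $\Pe\ge1-e^{-n/18}$, although the supports are disjoint. The critical alphabet size thus has order $\epsilon^{4/3}N$ throughout $0<\epsilon\le1$.

\subsection{Homogeneous Sources}

The construction of Theorem \ref{thm:above} relies on rare symbols. Suppose instead that $P_i(a)\ge\beta/k$ for all $i$ and $a$, as in \cite{Kelly} and in the large alphabet example of \cite{Afser}. Then $s_a\ge2\beta/\lambda$. Take $\zeta=1/10$ and $\lambda\le c_\beta\epsilon$, with $c_\beta$ small. All symbols are heavy, and \eqref{eq:heavy} and \eqref{eq:cs} give
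\[
\Gamma\ge\frac{0.6\,\epsilon^2}{\sqrt\lambda+4\epsilon}-\frac{C\lambda^{3/2}}{\sqrt\beta}\ge\frac{\epsilon^2}{2(\sqrt\lambda+4\epsilon)} .
\]

For the converse, let $M=2$ and let $k\ge5\epsilon N$ be even. Take $P_2$ uniform and $P_1(a)=(1\pm2\epsilon)/k$, with each sign on half of the symbols. Under $\mathcal H_2$ we have $x=1/\lambda$ and $|d|\le2/5$ for every symbol. The statistics $Z_1(A_{1,2})$ and $Z_2(A_{2,1})$ add up to $V(T_1,T_2)$, and both vanish if $T_1=T_2$. The test therefore errs whenever $Z_1(A_{1,2})-Z_2(A_{2,1})<0$. This difference has center $N^{-1}\sum_a(m-2xp)$. By \eqref{eq:m} and by \eqref{eq:pq}, \eqref{eq:asym} and \eqref{eq:G} in the Appendix, as $x\to\infty$,
\[
m-2xp=\tfrac12dg-dp-\big(\tfrac12sp-q\big)=\frac{d^2-d-1/4+o(1)}{\sqrt{4\pi x}} .
\]
The terms linear in $d$ sum to zero, and $d^2\le4/25$. The center is thus at most $-c\lambda^{3/2}$ once $\lambda$ is below an absolute constant $c_1$. We have proved the following.

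\begin{theorem}\label{thm:homog}
For every $\beta\in(0,1)$ there is $c_\beta>0$ such that \eqref{eq:bound} holds with $\eta=1$ for all $\epsilon$-separated sources with $\min_{i,a}P_i(a)\ge\beta/k$, provided that $k\le c_\beta\epsilon N$. Conversely, if $M=2$ and $k$ is even with $5\epsilon N\le k\le c_1N$, there are such sources with $\beta=1/2$ and $\Pe\ge1-Ce^{-c\nu\lambda^3}$.
\end{theorem}

\section{Concluding Remarks}\label{sec:end}

Three alphabet sizes govern DGL test-based classification. The robustness argument applies up to order $\epsilon^2N$. The classifier keeps an error exponent of optimal order up to $\kappa_M\epsilon^{4/3}N$, where rare symbols make it fail. Without rare symbols it works up to order $\epsilon N$. We have not optimized the constant $c$ in the exponents, and the threshold constant is sharp only in the limit $\epsilon\to0$. The exact threshold for fixed $\epsilon$ and the sharp constant for homogeneous sources remain open.

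\section{Appendix}

\subsection{Proof of Proposition \ref{prop:conc}}
Take the vectors $\mathbf X_a$ independent, and put $S_a=\sigma_a+\sum_v|X_{v,a}-x_{v,a}|$, a sum of at most four terms. A Poisson variable satisfies $\E\cosh(\tau(X-x))\le e^{x\tau^2}$ for $|\tau|\le1$. Symmetrization and the convexity of $\cosh$ give, for $|\tau|\le1/8$,
\[
\E e^{\tau(f_a(\mathbf X_a)-\E f_a(\mathbf X_a))}\le\E\cosh(2\tau S_a)\le\exp\Big(64\tau^2\Big(\sigma_a^2+\sum_vx_{v,a}\Big)\Big).
\]
These exponents sum to at most $256\tau^2N$. By the Chernoff bound, for every $F\subset\mathcal X$ and $0\le u\le1$,
\begin{align}
\Pr\Big[\Big|\sum_{a\in F}\big(f_a(\mathbf X_a)-\E f_a(\mathbf X_a)\big)\Big|>Nu\Big]\le2e^{-Nu^2/1024}. \label{eq:poisson}
\end{align}

Give the symbol $a$ the weight $\sum_{v\in\mathcal J}P_v(a)$. At most $11$ symbols have weight above $1/4$. The others can be split greedily into at most $13$ groups of weight at most $1/2$.

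Let $F$ be such a group. Multinomial counts are Poisson counts conditioned on having total $N$. Hence, at a configuration on $F$ with total $j$, the density of the true counts of source $v$ with respect to the Poisson counts is
\[
\frac{\Pr[\mathrm{Poi}(NP_v(F^c))=N-j]}{\Pr[\mathrm{Poi}(N)=N]}\le C .
\]
The inequality follows from Stirling's formula, since $P_v(F^c)\ge1/2$. Thus \eqref{eq:poisson} remains true, with a larger prefactor and the same centering, when the random terms $f_a(\mathbf X_a)$ are replaced by $f_a(\mathbf N_a)$.

For a symbol of weight above $1/4$ we have
\[
|f_a(\mathbf N_a)-\E f_a(\mathbf X_a)|\le\sum_v|NT_v(a)-x_{v,a}|+5\sqrt N .
\]
Hoeffding's inequality gives a tail bound $Ce^{-cNu^2}$ when $u\ge10/\sqrt N$, and for smaller $u$ that bound is trivial. We finish with a union bound over the at most $24$ parts, using $u/24$ in place of $u$.

\subsection{Auxiliary Identities}
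Put $t=2\sqrt{xy}$ and $z=s-t=(\sqrt x-\sqrt y)^2$, so that $d^2=z(s+t)$ and $z\le|d|$. Let $\Theta$ be uniform on $[0,\pi]$, and let $\Lambda=s-t\cos\Theta\ge z$. The scaled modified Bessel functions are
\[
\bar I_0(t)=\E e^{-t(1-\cos\Theta)},\qquad \bar I_1(t)=\E\big[\cos\Theta\,e^{-t(1-\cos\Theta)}\big].
\]
The function $\bar I_0$ is decreasing, and $0\le\bar I_1\le\bar I_0$. The Bessel power series give
\begin{align}
p=e^{-z}\bar I_0(t)=\E e^{-\Lambda},\qquad q=\tfrac t2e^{-z}\bar I_1(t),\qquad r:=\tfrac12sp-q=\tfrac12\E[\Lambda e^{-\Lambda}]. \label{eq:pq}
\end{align}
We use the standard expansions, as $t\to\infty$,
\begin{align}
\sqrt{2\pi t}\,\bar I_0(t)=1+\tfrac1{8t}+O(t^{-2}),\qquad \sqrt{2\pi t}\,\bar I_1(t)=1-\tfrac3{8t}+O(t^{-2}). \label{eq:asym}
\end{align}

From $\partial_x\E f(X)=\E[f(X+1)-f(X)]$ we get $x\,\partial_xg=xp+q$ and $y\,\partial_yg=-yp-q$. Their sum is $dp$. Integrating along the ray from the origin gives $g=dG$, where
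\[
G=\int_0^1e^{-\tau z}\bar I_0(\tau t)\,\mathrm d\tau=\E\frac{1-e^{-\Lambda}}{\Lambda}.
\]
The derivative of $t(\bar I_0+\bar I_1)$ is $\bar I_0$, so $\int_0^1\bar I_0(\tau t)\,\mathrm d\tau=\bar I_0(t)+\bar I_1(t)$. It follows that
\begin{align}
\frac{1-e^{-z}}z\big(\bar I_0(t)+\bar I_1(t)\big)\le G\le\bar I_0(t)+\bar I_1(t)\le2e^zp,\qquad G\ge p+r. \label{eq:G}
\end{align}
The first inequality is Chebyshev's integral inequality for two decreasing functions. The last follows from $(e^\Lambda-1)/\Lambda\ge1+\Lambda/2$.

\subsection{Proof of Proposition \ref{prop:floor}}
The first inequality holds because $b\le U$. For $x>0$, the function $w\mapsto q(x,w)$ vanishes at $0$ and at infinity, and its derivative is $xp-q$. So $q=xp$ at its maximum, and
\begin{align}
U(x)=x\max_{w\ge0}p(x,w). \label{eq:U}
\end{align}

\emph{Case $x\le1$.} Here $p\le\max_j\Pr[X=j]=e^{-x}$, so $U(x)=xe^{-x}$. Write $m=\E\,\bar m(Y)$, where $\bar m(j)=\frac12\E|X-j|$. We have $\bar m(0)=x/2$ and $\bar m(j+1)-\bar m(j)=\Pr[X\le j]-\frac12$. Thus $\bar m(1)=x/2+e^{-x}-\frac12$, and for $j\ge2$,
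\[
\bar m(j)\ge\bar m(2)=x/2+(2+x)e^{-x}-1\ge x/2 .
\]
Since $\Pr[Y=1]\le1/e$,
\[
2U(x)-m\le2xe^{-x}-\tfrac x2+\tfrac1e\max\{\tfrac12-e^{-x},0\}.
\]
For $x\le\ln2$ the right side is at most $h$ by definition. On $[\ln2,1]$ it decreases, because its derivative is
\[
e^{-x}(2-2x+1/e)-\tfrac12\le\tfrac12(1-2\ln2+1/e)<0 .
\]

\emph{Case $x>1$.} We have $\partial_yp=\Pr[X=Y+1]-p$, which is positive at $y=0$. The maximum in \eqref{eq:U} is therefore attained at a stationary point $w>0$. At $(x,w)$ we get $q=wp$, and hence $r=dp/2$. By \eqref{eq:pq}, $0\le dp\le1/e$. Also $p\le\max_j\Pr[X=j]\le1/e$. By \eqref{eq:m},
\begin{align}
2U(x)-m(x,w)=\tfrac32dp-\tfrac12dg. \label{eq:stat}
\end{align}

The function $y\mapsto m(x,y)$ has derivative $\Pr[X\le Y]-\frac12=\frac12(p-g)(x,y)$. This increases with $y$, so the function is convex. By \eqref{eq:G}, $g\ge p$ at $y=x-1$, and $g\le\frac23e^{1/3}p<p$ at $y=x-\frac13$. The minimum is thus attained at $y=x-\omega$ for some $\omega\in[\frac13,1]$.

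From now on, $d,p,g,r$ are evaluated at $(x,w)$. The tangent at $w$ gives
\[
\min_ym(x,y)\ge m(x,w)+\tfrac12(d-\omega)(p-g).
\]
We combine this with \eqref{eq:stat} and with $g\ge d(p+r)=dp(1+d/2)$:
\[
2U(x)-\min_ym(x,y)\le dp-\tfrac\omega2(g-p)\le p\Big[d-\tfrac\omega2\big(d+\tfrac{d^2}2-1\big)\Big].
\]
For $0\le d\le1$ the bracket increases with $d$, so it is at most $1-\omega/4\le\frac{11}{12}$. For $d\ge1$ it is at most $d(1-\omega/4)\le\frac{11}{12}d$. The right side is therefore at most
\[
\tfrac{11}{12}\max\{p,dp\}\le\frac{11}{12e}<\frac{\ln2}2\le h,
\]
where the last step takes $x=\ln2$ in \eqref{eq:kappa}.

\subsection{Proof of Proposition \ref{prop:signal}}
We first show that
\begin{align}
dg\ge\sqrt{2/\pi}\,\psi. \label{eq:dg}
\end{align}
A bound of this order appears in \cite[Proposition 4]{GHP}, but we need the constant.

If $z\ge1$, then $\E[1/\Lambda]=(s^2-t^2)^{-1/2}=1/|d|$ gives $G\ge(1-1/e)/|d|$, which implies \eqref{eq:dg}. Now let $z<1$. Using $1-\cos\Theta\le\Theta^2/2$ and integrating over a quarter disc, we get
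\[
\bar I_0(u)^2\ge\frac{1-e^{-\pi^2u/2}}{2\pi u}\ge\frac1{2\pi(u+1/4)}\qquad(u>0).
\]
Since $t\le s$, $e^z\le1+2\sqrt z$ and $\sqrt{zs}\le|d|$,
\[
G\ge e^{-z}\int_0^1\frac{\mathrm d\tau}{\sqrt{2\pi(\tau s+1/4)}}
\ge\frac{\sqrt{2/\pi}}{(1+2\sqrt z)(\sqrt s+1)}\ge\frac{\sqrt{2/\pi}}{\sqrt s+2|d|+3}.
\]
This proves \eqref{eq:dg}. Put $\Delta=(1+|d|)/\sqrt{1+s}$. It remains to show that $\xi\ge\frac\rho2dg-C\Delta$.

Since $\Lambda\ge\frac s2\sin^2\Theta$, both $p$ and $r$ are at most $\E e^{-\Lambda/2}\le C/\sqrt{1+s}$. Since $r\ge0$, we have $b\le(s+|d|)p/2$. For $M=2$, \eqref{eq:m} then gives $\xi\ge\frac12dg-r-|d|p\ge\frac12dg-C\Delta$.

Let $M\ge3$. By \eqref{eq:G} and $d^2\ge2tz$, we have $dg\ge4t(1-e^{-z})\bar I_1(t)$. Equivalently, $q+\frac18dg\ge\frac t2\bar I_1(t)$. Hence
\begin{align}
\xi\ge\tfrac12dg+q-\tfrac12|d|p-U(x)\ge\tfrac38dg+\tfrac t2\bar I_1(t)-U(x)-C\Delta. \label{eq:three}
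\end{align}
We claim that
\[
\tfrac t2\bar I_1(t)\ge\frac{(xy)^{1/4}}{2\sqrt\pi}-\frac C{\sqrt{1+t}},\qquad U(x)\le\frac{\sqrt x}{2\sqrt\pi}+\frac C{\sqrt{1+x}}.
\]
The first bound follows from \eqref{eq:asym}. The second is trivial for $x\le1$. For $x>1$, use \eqref{eq:U} and write $\sqrt w=(1+v)\sqrt x$. If $v\le-\frac12$, then $xp(x,w)\le xe^{-x/4}$. Otherwise \eqref{eq:asym} gives
\[
xp(x,w)\le\frac{\sqrt x}{2\sqrt\pi}\Big(1+\frac Cx\Big)\frac{e^{-xv^2}}{\sqrt{1+v}},
\qquad\text{where}\quad\frac{e^{-xv^2}}{\sqrt{1+v}}\le e^{|v|-xv^2}\le e^{1/(4x)}.
\]
This proves the claim.

Finally, $\sqrt x-(xy)^{1/4}\le\sqrt z\le\Delta$, because $z(1+s)\le|d|+d^2$. Also $1+s\le2(1+|d|)(1+\min\{x,t\})$, so both remainders in the claim are $O(\Delta)$. Thus $\frac t2\bar I_1(t)-U(x)\ge-C\Delta$, and \eqref{eq:three} completes the proof.

\subsection{Proof of Proposition \ref{prop:centers}}
The assumption $N\ge\epsilon^{-8/3}$ gives $\ell\to\infty$, so $\ell\sim(1+\eta)\kappa_M\epsilon^{4/3}N/3$ and $\gamma=O(\epsilon^{4/3})$. Let $X,Y,X'$ be the Poisson counts of a symbol under $P,Q,R$, and let $x,y$ be the means of $X,Y$.

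The contribution of a symbol to $N$ times the center of $Z_i(A_{i,1})$ or $Z_3(A_{3,2})$ is given by the first identity in \eqref{eq:bias}. For $Z_1(A)$ we use Proposition \ref{prop:conc} with $\sigma_a=|d_a|$. This is allowed because $\sum_ad_a^2=O(\epsilon^{2/3}N)$. Since $\sum_ad_a=0$, the contribution can be written as $\E[(Y-x)(\ind\{a\in A\}-\frac12)]$. When $a\in A$ means $Y\ge X$, this equals
\[
\tfrac12\E|Y-X|+\E[(X-x)\ind\{Y\ge X\}]=m-xp .
\]

\emph{Frequent symbols.} Here $x\sim N/\ell\asymp\epsilon^{-4/3}$ and $|d|\sim2\epsilon x$. By \eqref{eq:kappa}, $d^2/\sqrt{4\pi x}\to W$. Furthermore $s$ and $t$ both equal $2x(1+O(\epsilon))$, and $z\sim d^2/(4x)=O(\epsilon^{2/3})$. Hence $Bz\to W/4$, while $B\epsilon\to0$. By \eqref{eq:pq} and \eqref{eq:asym}, each of $xp$, $sp/2$ and $q$ equals
\[
B\big(1-z+O(\epsilon)\big)=B-W/4+o(1).
\]
By \eqref{eq:G}, $G\sim2/\sqrt{4\pi x}$, so $dg/2\to W$. Then \eqref{eq:m} gives $m-xp=B+3W/4+o(1)$. Since $X'$ has the same law as $X$, the contributions to the five statistics, in the order listed, are
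\[
xp,\qquad m-xp,\qquad xp(x,x)=B+o(1),\qquad m-xp,\qquad-\tfrac12d\,p(x,x)=o(1).
\]

\emph{Rare symbols.} Here $Y=X'=0$, and the five contributions are
\[
b_*,\qquad x_*/2-b_*=b_*-h,\qquad b_*,\qquad-x_*/2,\qquad b_*-h .
\]

\emph{Other symbols.} The contribution of $a_0$ is at most $\sqrt{\epsilon N}=o(\ell)$ in absolute value, and the remaining symbols contribute zero. Adding the contributions of the $\ell$ frequent and $2\ell$ rare symbols gives the stated centers.

\begin{thebibliography}{10}
\bibitem{Gutman} M. Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 2, 1989.
\bibitem{Zhou} L. Zhou, V. Y. F. Tan, and M. Motani, ``Second-order asymptotically optimal statistical classification,'' \emph{Information and Inference}, vol. 9, no. 1, 2020.
\bibitem{Kelly} B. G. Kelly, A. B. Wagner, T. Tularak, and P. Viswanath, ``Classification of homogeneous data with large alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 2, 2013.
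\bibitem{Huang} D. Huang and S. Meyn, ``Classification with high-dimensional sparse samples,'' arXiv:1202.1574, 2012.
\bibitem{GP} P. R. Gerber and Y. Polyanskiy, ``Likelihood-free hypothesis testing,'' arXiv:2211.01126, 2022.
\bibitem{KPS} G. Kumar, Y. Pote, and J. Scarlett, ``Asymmetric likelihood-free hypothesis testing,'' arXiv:2610.29798, 2026.
\bibitem{GHP} P. R. Gerber, Y. Han, and Y. Polyanskiy, ``Minimax optimal testing by classification,'' arXiv:2306.11085, 2023.
\bibitem{Afser} H. Af\c{s}er, ``Statistical classification via robust hypothesis testing: Non-asymptotic and simple bounds,'' arXiv:2108.12607, 2021.
\bibitem{Devroye} L. Devroye, L. Gy\"orfi, and G. Lugosi, ``A note on robust hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 7, 2002.
\bibitem{DGPP} I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, ``Sample-optimal identity testing with high probability,'' in \emph{Proc. ICALP}, 2018.
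\end{thebibliography}

\end{document}
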